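# Deterministic and Randomized Call Complexity for Glass Box/Black Box Models with a Shared Property Package

Claude

*Autonomous unpublished manuscript*

*We bound the number of simulation calls needed to find an ε-KKT point when N streams of an equation oriented model share one black box with m inputs. We consider smooth, regular problems in which the black box outputs enter through weighted averages and the stream states occupy a set of dimension ν = 1, 2, or 3. On fine meshes, O(m ε^(−2−ν)) calls suffice deterministically, and O(m ε^(−2−ν/(ν+2)) log(2/ε)) calls suffice with randomized sampling. For a column (ν = 1), the exponents are 3 and 7/3. Our main result is a pair of lower bounds that hold for all algorithms of each kind. They match the upper bounds up to logarithmic factors with O(log²(1/ε)) black box inputs. For fixed m, they match to within O(m^(−1/2)) in the exponent.*

Keywords: optimization, reduced models, derivative free methods, complexity, physical properties

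## Introduction

The trust region filter (TRF) method of Eason and Biegler [1, 2] solves problems that combine algebraic equations with an expensive simulation. Its purpose is to call the simulation as seldom as possible. In [1], the authors introduce a sampling region for building reduced models. They also suggest that a large total number of black box inputs is acceptable when each call is small, as with property calls for individual streams.

Such streams are numerous in a spatially discretized unit. If a column takes its properties from an external package, every mesh node becomes a stream, and rebuilding a linear model for each of N nodes costs N(m + 1) calls. Yet the nodes all call the same function, and neighboring nodes have nearly the same state. Samples could be shared, stored, or taken on coarse meshes first. We ask how much any such strategy can save.

For the class defined below, we answer this up to logarithmic factors when m is a suitable multiple of log²(1/ε). A deterministic method must pay for every stream until N reaches ε^(−ν). A randomized method pays only a factor √N, and its cost stops growing at N = ε^(−2ν/(ν+2)).

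Reuse of property evaluations is an old idea, found in local thermodynamic models [3] and adaptive tabulation [4]. Sharing gradients between nearby data points has been analyzed for convex learning problems [5, 6]. For one smooth nonconvex function in high dimension, order ε⁻² derivative evaluations are necessary [7]. For an average of N functions, the cost grows by a factor N for deterministic methods [8] and √N for randomized methods [9]. Peng et al. obtained the latter bound with individually smooth terms, by a construction described in [10]. For general smooth expectations with bounded variance, the optimal order is ε⁻³ [11].

These lower bounds do not settle our question. They use a dimension polynomial in 1/ε, and their terms need not be neighboring slices of one smooth function. Conversely, the low dimensional bounds in [12–14] concern a single function that can be evaluated directly. We know of no earlier bound that identifies the mesh independent exponents.

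Several of our ingredients are borrowed. The upper bound combines recursive gradient estimates [9, 15] with the classical Monte Carlo correction of an interpolant [16]. The lower bound uses sequentially hidden stages, as in [7]. Recursive nesting of short paths in longer ones appears in [14], and weakly biased tables with exact averages appear in the construction of Peng et al. [10]. Our construction combines these ideas so that the terms to be concealed have very small amplitude. They can therefore vary rapidly from node to node within a single smooth black box.

We first define the problem class. We then present two sampling strategies and state the lower bounds. The proofs are in Appendices A and B.

## Background

We consider glass box/black box problems of the form

$$\min\; f_0(z)+\frac1N\sum_{i=1}^N q_i^Ty_i\quad\text{s.t.}\quad h_0(z)+\frac1N\sum_{i=1}^N B_iy_i=0,\quad w_i=W_i(z),\quad y_i=d(w_i). \tag{1}$$

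The black box is $d:\mathbb R^m\to\mathbb R^p$. All other data are known, and $z\in\mathbb R^n$ may have any dimension. The averages represent quadratures in the objective and in the balance equations, through which the outputs can feed back into the stream states. The balance equations may be absent. Eliminating $w_i$ and $y_i$ gives an objective $F(z)$ and constraints $H(z)=0$.

Fix $\nu\in\{1,2,3\}$ and $\kappa\ge8$. Norms are Euclidean or induced unless stated otherwise. We assume the following.

- **(A1)** The functions $f_0,h_0,W_i,d$ are twice continuously differentiable. Their first and second derivatives, and all $q_i$ and $B_i$, have norm at most $\kappa$.
- **(A2)** $H(0)=0$. Wherever $\|H(z)\|\le1$, we have $F(z)\ge F(0)-1$, and $H'(z)$ has full row rank with singular values at least $1/\kappa$.
- **(A3)** For every $z$ and $\sigma\in(0,1]$, the states $W_1(z),\dots,W_N(z)$ can be covered by at most $\kappa\sigma^{-\nu}$ balls of radius $\sigma$.

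For suitable κ, (A3) holds on every mesh when the states sample a uniformly Lipschitz profile over a bounded ν-dimensional unit.

**Definition 1.** (ε-KKT point) *For $0<\varepsilon<1$, a point $z$ is an ε-KKT point if $\|H(z)\|\le\varepsilon$ and $\min_\lambda\|\nabla F(z)-H'(z)^T\lambda\|\le\varepsilon$.*

**Definition 2.** (Call complexity) *An algorithm knows the glass box, has unlimited computation and memory, and may evaluate $d$ exactly at adaptively chosen points of $\mathbb R^m$. Given $N,m,p,\nu,\kappa,\varepsilon$, let $\mathcal C_{\rm det}$ be the smallest call budget with which a deterministic algorithm returns an ε-KKT point of every problem satisfying (A1)–(A3). Define $\mathcal C_{\rm ran}$ likewise for randomized algorithms that succeed on each problem with probability at least 2/3.*

## Proposed Sampling Strategies

Collect $H$, $\nabla F$, and $H'$ in one vector, with the Frobenius norm on the matrix part. Apart from a known term, this vector is an average $N^{-1}\sum_iG_i(z)$.

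Each $G_i(z)$ is a known, bounded linear function of $(d,d')$ at $W_i(z)$, and is Lipschitz in $z$. The constants depend only on κ and $p$, because the matrices involved have rank at most $p$. Forward differences supply $(d,d')$ at a point to any desired accuracy with $m+1$ calls.

### Shared sampling regions

Given σ, choose a maximal set of stream states at mutual distances greater than $2\sigma$. By (A3), it has at most $\min\{N,\kappa\sigma^{-\nu}\}$ members. Compute $(d,d')$ at these representatives, and let each stream use the data of the nearest one. This gives approximations $\hat G_i$ with

$$\|\hat G_i-G_i(z)\|=O(\sigma). \tag{2}$$

The *deterministic rule* averages the $\hat G_i$ at every iteration, with σ a small multiple of ε.

### Randomized corrections

The *randomized rule* uses larger regions and rebuilds them less often. Put

$$\sigma=\varepsilon^{2/(\nu+2)},\qquad M=\min\{N,\lceil\sigma^{-\nu}\rceil\},\qquad b=\lceil\sqrt M\rceil,\qquad \Lambda=\lceil C\ln(2/\varepsilon)\rceil,$$

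where $C$ is a large constant. Divide the iterations into groups of $b$.

At the first iteration of a group, evaluate every stream if $M=N$. Otherwise, average all the $\hat G_i$ and add the mean of $G_i(z)-\hat G_i$ over $M\Lambda$ independent uniformly drawn streams.

At each later iteration, update the previous estimate by adding the mean of $G_i(z_{\rm new})-G_i(z_{\rm old})$ over $b\Lambda$ freshly drawn streams.

**Algorithm 1.**

1. *Initialization:* Set $z=0$ and $\eta=c\varepsilon$, where $c>0$ is a small constant.
2. *Sampling:* Use one of the two rules to obtain estimates $\tilde H,\tilde g,\tilde A$ of $H,\nabla F,H'$ at $z$.
3. *Feasibility step:* If $\|\tilde H\|>\varepsilon/2$, move a distance η along $-\tilde A^+\tilde H$, where $\tilde A^+$ is the pseudoinverse. Go to Step 2.
4. *Optimality step:* Project $\tilde g$ on the null space of $\tilde A$. If the projection has norm above $\varepsilon/2$, move a distance η along its negative and go to Step 2.
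5. *Termination:* Return $z$.

The algorithm also stops if a step is undefined or more than $4/(\varepsilon\eta)$ steps have been taken.

**Theorem 1.** *Under (A1)–(A3), with constants depending only on κ and $p$,*

$$\mathcal C_{\rm det}=O\big(m\min\{N,\varepsilon^{-\nu}\}\,\varepsilon^{-2}\big),\qquad \mathcal C_{\rm ran}=O\big(m\min\{\sqrt N,\varepsilon^{-\nu/(\nu+2)}\}\,\varepsilon^{-2}\ln(2/\varepsilon)\big).$$

## Limits on Further Improvement

The lower bounds need only a very simple glass box. Divide $[0,1]^\nu$ into $N=N_0^\nu$ equal mesh cells with centers $\xi_i$, and consider

$$\min\;\frac1N\sum_{i=1}^Ny_i\quad\text{s.t.}\quad w_i=(\xi_i,z),\quad y_i=d(w_i),\qquad z\in\mathbb R^{m-\nu}. \tag{3}$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N_0\ge2$ and $k\ge1$ be integers, let $N=N_0^\nu$ and $m\ge\nu+1+2k^2$, and put $\Gamma=2k\varepsilon^{-1/k}$. Then*

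$$\mathcal C_{\rm det}\ge\Big\lfloor\Gamma^{-C}\min\{N,\varepsilon^{-\nu}\}\,\varepsilon^{-2}\Big\rfloor,\qquad \mathcal C_{\rm ran}\ge\Big\lfloor\Gamma^{-C}\min\{\sqrt N,\varepsilon^{-\nu/(\nu+2)}\}\,\varepsilon^{-2}\Big\rfloor .$$

*Both bounds hold for problem (3) with scalar $C^\infty$ black boxes satisfying (A1)–(A3). They remain valid if each call also returns all derivatives of $d$.*

Taking $k=\lceil\ln(1/\varepsilon)\rceil$, or $k=\lfloor\sqrt{(m-\nu-1)/2}\rfloor$, gives the following.

**Corollary.** *Let $N=N_0^\nu$ with $N_0\ge2$.*

*(a) For $m=\nu+1+2\lceil\ln(1/\varepsilon)\rceil^2$, both bounds of Theorem 1 are optimal up to powers of $\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $N$.*

*(b) For fixed $m\ge\nu+3$ and $N\ge\varepsilon^{-\nu}$, the number of calls required is $\Omega(\varepsilon^{-\alpha+C'/\sqrt m})$ whenever this power diverges. Here $C'$ is absolute, and α is given in Table 1.*

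**Table 1. Exponent α of 1/ε on fine meshes**

| Spatial dimension ν | Deterministic: 2 + ν | Randomized: 2 + ν/(ν + 2) |
|---|---|---|
| 1 | 3 | 7/3 |
| 2 | 4 | 5/2 |
| 3 | 5 | 13/5 |

In particular, randomization strictly lowers the exponent for every sufficiently large fixed $m$. The deterministic bound covers the TRF method with any deterministic choice of reduced model, radius update, sample reuse, or mesh refinement.

The bounds also apply to the criticality measure χ of [1], computed with exact Jacobians. Our hard instances have $\|\nabla d\|\le2$, so the tangent direction with $z$-component $-\nabla F/(2\|\nabla F\|)$ has maximum norm at most one. Hence $\chi\ge\|\nabla F\|/2$.

The proof builds an objective whose stationary points lie behind a long sequence of gates. Each gate has a hidden key, which can be read near the preceding gate. A nested schedule lets the gates reuse a small number of coordinates. For a constant fraction of the gates, the key is encoded only in a spatial average of $d$. Reading it takes many calls, and this cost is paid again at each such gate.

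## Conclusions

Under (A1)–(A3), sharing a property package makes the call count of (1) bounded independently of the mesh. Once the black box has enough inputs, shared sampling regions achieve essentially all that a deterministic method can. Randomizing which streams are sampled gives a further polynomial saving, and that saving is also essentially optimal.

These are worst case results for exact evaluations, and we report no computational tests. The constant in Theorem 2 is not optimized, so the theorem gives no useful exponent for a package with only a handful of inputs. Exact exponents for small $m$, and for black boxes with bounded higher derivatives, are not determined here.

## Literature Cited

1. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 2018;64:3934-3943.
2. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J.* 2016;62:3124-3136.
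3. Leesley M, Heyen G. The dynamic approximation method of handling vapor-liquid equilibrium data in computer calculations for chemical processes. *Comput Chem Eng.* 1977;1:103-108.
4. Pope SB. Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation. *Combust Theory Model.* 1997;1:41-63.
5. Hofmann T, Lucchi A, Lacoste-Julien S, McWilliams B. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*; 2015.
6. Jadbabaie A, Makur A, Shah D. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522.
7. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. *Math Program.* 2020;184:71-120.
8. Emmenegger N, Kyng R, Zehmakan AN. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*; 2022.
9. Fang C, Li CJ, Lin Z, Zhang T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*; 2018.
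10. Zhou Q. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, Section 5.
11. Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B. Lower bounds for non-convex stochastic optimization. *Math Program.* 2023;199:165-214.
12. Vavasis SA. Black-box complexity of local minimization. *SIAM J Optim.* 1993;3:60-80.
13. Wu W, Zhang H, Zhang C, et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
14. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
15. Nguyen LM, Liu J, Scheinberg K, Takáč M. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*; 2017.
16. Novak E. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer; 1988.
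17. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann Probab.* 1994;22:1679-1706.

## Appendix A: Proof of Theorem 1

**Accurate estimates suffice.** Suppose every estimate has error at most η. In this part, implied constants depend only on κ and $p$, and $c$ is chosen small relative to them. We show inductively that $\|H\|\le\varepsilon$ at every iterate. Then (A2) applies, and the singular values of $\tilde A$ are at least $1/(2\kappa)$.

A feasibility step $s$ satisfies $\tilde As=-t\tilde H$ with $\eta/(2\kappa)\le t\|\tilde H\|=O(\eta)$. Thus $0<t\le1$, and

$$\|H(z+s)\|\le(1-t)\|H(z)\|+t\eta+O(\eta^2)\le\|H(z)\|-t(\|\tilde H\|-2\eta)+O(\eta^2)\le\|H(z)\|-\frac{\eta}{8\kappa}.$$

This step increases $F$ by at most $O(\eta)$.

An optimality step starts with $\|H\|\le\varepsilon/2+\eta$. It increases $\|H\|$ by at most $O(\eta^2)$ and decreases $F$ by at least $\varepsilon\eta/2-O(\eta^2)$. This completes the induction.

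Choose a large constant $K$ depending only on κ and $p$, and then choose $c$ small. Both kinds of step decrease $F+K\|H\|$ by at least $\varepsilon\eta/4$. By (A2), Step 5 is reached within $4/(\varepsilon\eta)=O(\varepsilon^{-2})$ steps. There the least squares multiplier for $(\tilde g,\tilde A)$ has norm $O(1)$. It gives a true residual of at most $\varepsilon/2+O(\eta)\le\varepsilon$.

**Accuracy and cost.** Take the difference increments so small that they contribute at most $\eta/2$ to any estimate. For the deterministic rule, (2) gives the required accuracy at a cost of $O(m\min\{N,\varepsilon^{-\nu}\})$ calls per iteration.

For the randomized rule we use [17, Theorem 3.5]. It states that a Euclidean martingale starting at zero, with increments bounded in norm by constants $\beta_j$, ever reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum\beta_j^2))$.

Within a group, the sampling error is such a martingale, with one increment per drawn stream. By (2), the first iteration contributes $O(\sigma^{2+\nu}/\Lambda)=O(\varepsilon^2/\Lambda)$ to $\sum\beta_j^2$, or zero if $M=N$. Each later iteration contributes $O(\eta^2/(b\Lambda))$. Hence $\sum\beta_j^2=O(\varepsilon^2/\Lambda)$. For a large enough constant in Λ, a union bound over the groups shows that all sampling errors are below $\eta/2$ with probability at least 2/3.

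A group costs $O(mM\Lambda)$ calls. Since $b=O(1/\varepsilon)$, there are $O(\varepsilon^{-2}/b)$ groups. This gives the stated bound. ∎

## Appendix B: Proof of Theorem 2

Here $C$ denotes absolute constants that may change from line to line. Put

$$P=\lceil\varepsilon^{-8/k}\rceil\ge2,\qquad Q=C_0kP^2,$$

where $C_0$ is a large absolute constant. Then $P^k\ge\varepsilon^{-8}$ and $C_0\ln(1/\varepsilon)\le Q\le\Gamma^C$. An integer $L$ with $1\le L<k$ is chosen later.

### Gates and registers

Define sequences of levels by

$$\mathcal S_0=(0),\qquad \mathcal S_l=(l,\mathcal S_{l-1},l,\mathcal S_{l-1},\dots,\mathcal S_{l-1},l),$$

with $P$ copies of $\mathcal S_{l-1}$. The entries of $\mathcal S_L$ are the *gates* $t=1,\dots,T$, and $\ell(t)$ is the level of gate $t$. Consecutive levels differ by exactly one. There are $P^L$ gates of level zero, and $T\le4P^L$. Put $\delta_t=P^{\ell(t)/2}$.

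For $s<T$, let $\pi(s)$ be the first later gate of level at least $\ell(s)$. If $t$ is the first entry of its copy of $\mathcal S_{\ell(t)}$, then $\pi^{-1}(t)$ is empty. Otherwise $\pi^{-1}(t)=\{t-1,t^-\}$, where $t^-\le t-2$ is the preceding gate of level $\ell(t)$. The *targets* of $t$ are

$$\mathcal T_t=\big(\{t-1,t\}\setminus\{0\}\big)\cup\pi^{-1}(t).$$

The variables are a clock $\tau\in\mathbb R$ and two *registers* in $\mathbb R^k$ for each level. This uses at most $1+2k^2$ coordinates, and any remaining coordinates are ignored. Gates of the same level use their two registers alternately. Write $v_t$ for the register used by gate $t$.

Each gate has a *key* $c_t\in\{10,20,\dots,10P\}^k$. Put $x_t=v_t/\delta_t-c_t$. A point *touches* gate $t$ if $\|x_t\|_\infty\le4$. A given point touches $t$ for at most one of the $P^k$ possible keys.

Fix three even, nonnegative $C^\infty$ functions whose first two derivatives are bounded by absolute constants:

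- β is nonincreasing in $|x|$, equals 1 for $|x|\le1$, and vanishes for $|x|\ge2$.
- γ is nonincreasing in $|x|$, satisfies $\gamma\le22P$, and has $|\gamma'|=1$ for $1\le|x|\le21P$.
- ζ is nondecreasing in $|x|$, vanishes for $|x|\le10P$, and has $|\zeta'|=1$ for $|x|\ge10P+1$.

Define

$$V_t=\prod_{j=1}^k\beta(x_{t,j}),\qquad U_t=\prod_{j=1}^k\beta(x_{t,j}/2),\qquad E_t=\delta_t\sum_{j=1}^k\gamma(x_{t,j}).$$

Then $V_t>0$ implies $U_t=1$. Both $U_t$ and $V_t$ vanish near any point that does not touch $t$. Set $U_0=V_0=1$, and regard every point as touching gate 0.

Finally, let $Z$ be the sum of $P^{l/2}\zeta(v/P^{l/2})$ over all register coordinates $v$, where $l$ is the level of the register.

### The averaged objective

Take consecutive closed intervals $I_0,\dots,I_{T+1}$ on the clock axis, with $I_1$ starting at zero and $|I_t|=Q\delta_t$. Here $\delta_0=\delta_{T+1}=P^{L/2}$. Using rescaled copies of a fixed smooth monotone step, define the following functions.

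- For $1\le t\le T+1$, $e_t(\tau)$ rises from 0 to 1 across $I_t$. Set $e_0=1$.
- For $1\le t\le T$, $b_t(\tau)$ rises from 0 to 1 on the last third of $I_{t-1}$, equals 1 on $I_t$, and falls to 0 on the first third of $I_{t+1}$.

For $0\le t\le T$, put $r_t(\tau)=2\int_0^\tau(e_t-e_{t+1})$. For $t\ge1$, put

$$R_t=r_t+e_t\sum_{\pi(s)=t}R_s,\qquad a_t=(1-e_{\pi(t)})R_t,$$

with $a_T=R_T$. Also set $a_0=r_0$. Thus gate $t$ holds a reward $a_t$, which it later passes to gate $\pi(t)$.

By induction, for $t\ge1$ the function $R_t$ is nonnegative, vanishes to the left of $I_t$, and is constant to the right of $I_{t+1}$. The transfers cancel in the sum, so

$$\sum_{t=0}^Ta_t=\sum_{t=0}^Tr_t,\qquad \sum_{t=0}^Ta_t'=2(1-e_{T+1}). \tag{B1}$$

On $I_t$, only $a_{t-1}$, $a_t$, and $a_{t^-}$ (when $t^-$ exists) can vary. Moreover, $a_{t^-}'\le0$ there. Define

$$\Phi=\tau-a_0+Z+\sum_{t=1}^T\Phi_t,\qquad \Phi_t=-a_tV_t-b_t\,(U_{t-1}+U_t)\sum_{s\in\mathcal T_t}E_s. \tag{B2}$$

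We call the terms containing $b_t$ *links*.

**Lemma B1.** *For every choice of keys:*

*(a) $\Phi(0)-\inf\Phi\le CQP^L$, $\ \|\nabla\Phi\|\le Q^CP^{L/2}$, and $\|\nabla^2\Phi\|\le Q^C$.*

*(b) Every point with $\|\nabla\Phi\|<1/2$ touches gate $T$.*

*Proof.* We begin with two observations.

First, at each value of τ, at most one gate uses any given register in (B2). Indeed, gate $s<T$ appears only from the last third of $I_{s-1}$ through the first third of $I_{\pi(s)+1}$. If a later gate $s''$ has the same register, another gate $s'$ of the same level lies between them. Hence $\pi(s)\le s'\le s''-2$, and the two periods are disjoint.

Second, the link of gate $t$ has magnitude at most $CkP^{3/2}\delta_t$. Also $|b_t'|\le C\sqrt P/(Q\delta_t)$, and at most one $b_t'$ is nonzero at a time. For large $C_0$, the links therefore contribute at most 1/2 to $|\partial_\tau\Phi|$.

(a) A copy of $\mathcal S_l$ has at most $2P^{l-l'}$ gates of level $l'$. Its intervals consequently have total length at most $CQP^l$.

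For $\tau\ge0$, the rewards are nonnegative, and (B1) bounds their sum by $CQP^L$. For $\tau\le0$, we have $\tau-a_0=-\tau\ge0$, and the other rewards vanish. At most two links are nonzero at a time, $Z\ge0$, and $\Phi(0)\le0$. This proves the first bound.

The gates that contribute to $R_t$ lie in the copy of $\mathcal S_{\ell(t)}$ containing $t$. Since $r_s\le4\sqrt P\,|I_s|$, we obtain $R_t\le CQ^2\delta_t^2$. On $I_t$ and to its right, each $R_s$ with $\pi(s)=t$ equals $r_s$ plus a constant. We have $|r_s'|\le2$ and $|r_s''|\le C$, and both $e_t$ and $e_{\pi(t)}$ vary over lengths at least $\delta_t$. Thus

$$|a_t^{(i)}|\le Q^C\delta_t^{2-i},\qquad i=0,1,2.$$

Every other factor in $\Phi_t$ varies on a scale at least $\delta_t/\sqrt P$. The product rule gives $\|\nabla^i\Phi_t\|\le Q^C\delta_t^{2-i}$. Only $O(k)$ of the $\Phi_t$ are active at a time, and the first two derivatives of $\tau-a_0+Z$ are $O(k)$. The remaining bounds follow.

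(b) Suppose $\|\nabla\Phi\|<1/2$. By the second observation, the quantity

$$D=1-\sum_{s=0}^Ta_s'V_s$$

satisfies $|D|<1$. For $\tau\le0$, we have $D=-1$, so this case is excluded.

Next let $\tau\in I_t$ with $1\le t\le T$. If $V_{t-1}=V_t=0$, then $D\ge1$, because the only other reward that can vary is nonincreasing. Hence one of $V_{t-1},V_t$ is positive, and $b_t(U_{t-1}+U_t)\ge1$.

Fix a target $s\in\mathcal T_t$ and a coordinate $j$. By the first observation and the monotonicity of β, γ, ζ, every nonzero contribution to $\partial\Phi/\partial v_{s,j}$ has the sign of $x_{s,j}$. If $1\le|x_{s,j}|\le21P$, the term $E_s$ in the link of $t$ contributes magnitude at least 1. If $|x_{s,j}|>21P$, then $Z$ does so. Both cases contradict the gradient bound.

Thus $V_s=1$ for every target, and (B1) gives $D=-1$. This is again a contradiction.

Therefore τ lies to the right of $I_T$. Only $a_T$ varies there, so $|D|<1$ forces $V_T>0$. ∎

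### The black box

Let $\mu\le N_0$ be a positive integer, and put $M=\mu^\nu$. Choose $M$ nonoverlapping cubes, each made of $\lfloor N_0/\mu\rfloor^\nu$ mesh cells. Their side is at least $1/(2\mu)$.

Place the same smooth nonnegative bump strictly inside each cube, positive and constant on the closed concentric cube of half the side. That smaller cube contains at least a fraction $3^{-\nu}$ of the cube's nodes. The sum ψ of the bumps can therefore be normalized so that

$$\frac1N\sum_{\xi_i\in\text{one cube}}\psi(\xi_i)=\frac1M,\qquad \|\nabla^r\psi\|\le C\mu^r\quad(r=0,1,2).$$

For a gate $t$ of level zero, the term $-b_tU_{t-1}E_t$ in (B2) equals

$$-b_tU_{t-1}\sum_{j=1}^k\ \sum_{c\in\{10,\dots,10P\}}\theta_{t,j,c}\,\gamma(v_{t,j}-c),\qquad \theta_{t,j,c}=\mathbf 1[c=c_{t,j}]. \tag{B3}$$

Give this gate a table $X_t$ with one row for each $(j,c)$ and one column for each cube. Require row $(j,c)$ to have average exactly $\theta_{t,j,c}$. In (B3), replace $\theta_{t,j,c}$ by $\psi(\xi)$ times the entry of that row for the cube containing ξ. Outside the cubes, replace it by zero.

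Making this change at every level zero gate turns $\Phi_t$ into $\Psi_t$ and Φ into

$$\Psi=\Psi_0+\sum_{t=1}^T\Psi_t,\qquad \Psi_0=\tau-a_0+Z.$$

The average of Ψ over the mesh nodes is exactly Φ. Two locality properties follow directly from the formulas.

- **(L1)** $\Psi_t$ depends only on keys and tables with index at most $t$. It vanishes near any point that touches neither $t-1$ nor $t$.
- **(L2)** Suppose $t$ has level zero. Near a point that does not touch $t$, $\Psi_t$ is determined by the earlier keys and at most one column of $X_t$, namely that of the cube containing ξ.

These properties hold on neighborhoods, so the arguments below also cover calls that return derivatives.

For a length scale ρ, define

$$d(\xi,z)=4\varepsilon\rho\,\Psi(\xi,z/\rho).$$

Then $F(z)=4\varepsilon\rho\,\Phi(z/\rho)$. We apply the word "touches" to $z/\rho$. By Lemma B1(b), every ε-KKT point touches $T$.

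Suppose all table entries have magnitude at most $\bar X\ge1$, and $\mu\rho\le1$. At most $2kP$ modified terms are active at any point. Lemma B1(a) and the product rule give an absolute constant $C_1$ such that

$$\|\nabla^2d\|\le Q^{C_1}\bar X\varepsilon/\rho,\qquad \|\nabla d\|\le Q^{C_1}\varepsilon(\bar X+P^{L/2}),\qquad F(0)-\inf F\le Q^{C_1}\varepsilon\rho P^L .$$

Set $\rho=Q^{C_1}\bar X\varepsilon$, and let $L$ be the largest integer for which the last bound is at most 1. Then

$$\frac{\varepsilon^{-2}}{PQ^{2C_1}\bar X}<P^L\le\frac{\varepsilon^{-2}}{Q^{2C_1}\bar X}. \tag{B4}$$

It follows that $\|\nabla^2d\|\le1$, $\|\nabla d\|\le2$, and $L<k$. The unit cube is covered by at most $8\sigma^{-\nu}$ balls of radius σ. Hence (A1)–(A3) hold.

With $\varepsilon_1=Q^{C_1+1}\varepsilon$, we use the following parameters:

$$\begin{aligned}&\text{deterministic:}&&\bar X=Q,&&\mu=\min\{N_0,\lfloor\varepsilon_1^{-1}\rfloor\};\\ &\text{randomized:}&&\bar X=Q\sqrt M,&&\mu=\min\{N_0,\lfloor\varepsilon_1^{-2/(\nu+2)}\rfloor\}.\end{aligned} \tag{B5}$$

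Both choices satisfy $\mu\rho\le1$.

We may assume $\varepsilon\le Q^{-C_2}$ for any fixed large $C_2$. Otherwise both bounds in Theorem 2 are zero once its constant is large enough. Under this assumption, $\mu\ge2$, $P^L\ge100$, and ε is smaller than any required absolute constant. Also $T\le4\varepsilon^{-2}$ and $MP^L\le\varepsilon^{-5}$.

In both arguments below, we append one call at the returned $z$. It suffices to show that no call touches $T$.

### Deterministic algorithms

We choose the keys and tables in the order $t=1,\dots,T$, while answering the algorithm.

If $t$ has level zero, answer the next $\lfloor M/2\rfloor$ calls using $\Psi_0+\dots+\Psi_t$, with $U_t$, $V_t$, and $X_t$ set to zero. Then choose $c_t$ so that no call made so far touches $t$. This is possible because there are fewer than $P^k$ calls.

In each row with $\theta_{t,j,c}=1$, put zero in the columns visited by these $\lfloor M/2\rfloor$ calls. Fill the other columns with the common value that makes the average 1. This value is at most 2. Set all remaining rows to zero.

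If $t$ has positive level, answer no calls, and choose $c_t$ so that no earlier call touches $t$.

A call answered at stage $t$ touches no gate with index at least $t$, and it sees only a zero column of $X_t$. By (L1) and (L2), every answer agrees with the final black box. Thus none of the first $P^L\lfloor M/2\rfloor$ calls touches $T$. By (B4) and (B5),

$$P^L\lfloor M/2\rfloor\ge Q^{-C}\min\{N,\varepsilon^{-\nu}\}\,\varepsilon^{-2}.$$

Since $Q\le\Gamma^C$, this proves the deterministic bound.

### Randomized algorithms

Choose the keys independently and uniformly. For each table row with prescribed average θ, take independent standard normal variables $g_1,\dots,g_M$, with sample mean $\bar g$. Use the entries

$$\theta+\sqrt M\,(g_i-\bar g),\qquad i=1,\dots,M.$$

The row averages are exact. There are at most $\varepsilon^{-C}$ entries, each normal with variance at most $M$. Since $Q\ge C_0\ln(1/\varepsilon)$, all entries have magnitude at most $Q\sqrt M$ with probability at least 0.99. On this event the problem satisfies (A1)–(A3).

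Let $\omega_t$ consist of the key and table of gate $t$. The $\omega_t$ are independent. Fix the algorithm's random seed, and put $n_0=\lceil M/(32k)\rceil$. Suppose its budget is less than $n_0P^L/4$. For the analysis, extend the run indefinitely by repeating its final, appended call.

**A simulated run.** Maintain a frontier φ, initially zero. At each call, first increase φ for as long as $\varphi<T$ and the point touches $\varphi+1$. Then answer using only the $\Psi_t$ with $t\le\varphi+1$. By (L1), this answer is correct unless the point touches a gate $t\ge\varphi+2$. Call that event a *skip*.

Until the frontier reaches $t-1$, the simulated run depends only on $\omega_1,\dots,\omega_{t-1}$. A given call therefore skips to $t$ with probability at most $P^{-k}$. The probability of any skip up to and including the appended call is at most $TMP^LP^{-k}\le4\varepsilon$.

**The cost of one gate.** For a level zero gate $t$, let $J_t$ count the calls answered with $\varphi=t-1$. Set $J_t=\infty$ if that frontier is never reached. The variable $J_t$ depends only on $\omega_1,\dots,\omega_t$. We claim that

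$$\Pr(J_t\ge n_0\mid\omega_1,\dots,\omega_{t-1})\ge\tfrac12. \tag{B6}$$

Condition on these earlier variables, and suppose the frontier reaches $t-1$. The call at which it does so is then fixed. Starting with that call, generate $n_0$ points by answering the algorithm using $\Psi_0+\dots+\Psi_t$ with $U_t=V_t=0$.

By (L2), this procedure reads at most $n_0-1$ adaptively chosen columns of $X_t$ and uses nothing else from $\omega_t$. It agrees with the simulated run up to and including the first point that touches $t$. Hence $J_t<n_0$ requires one of its $n_0$ points to touch $t$.

Compare $X_t$ with a null table, generated in the same way but with all row averages zero. For the null table, the points are independent of $c_t$. They touch $t$ with probability at most $n_0P^{-k}\le1/4$.

If $n_0=1$, no columns are read, and (B6) follows. Otherwise $M>32$. Given $c_t$, and given $i\le M/2$ observed entries of a row with sum $S$, each unread entry of that row is normal with

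$$\text{mean }\ \frac{M\theta-S}{M-i},\qquad\text{variance }\ M\Big(1-\frac1{M-i}\Big)\ge\frac M2 .$$

Changing θ from 0 to 1 shifts this mean by at most 2, which contributes relative entropy at most $4/M$. The rows are independent, and only $k$ of them differ between the two tables. By the chain rule, the relative entropy between the two adaptive transcripts is at most

$$4k(n_0-1)/M\le1/8 .$$

Pinsker's inequality bounds their total variation distance by 1/4. Averaging over $c_t$ and adding the null probability proves (B6).

**The total cost.** By (B6), the number of level zero gates with $J_t\ge n_0$ stochastically dominates a binomial variable with $P^L$ trials and success probability 1/2. Hoeffding's inequality shows that it is at least $P^L/4$, except with probability $\exp(-P^L/8)$.

On this event, at least $n_0P^L/4$ calls must be answered before the frontier can reach $T$. If there is also no skip, the real and simulated runs agree, and the returned point does not touch $T$.

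For every seed, the success probability on the random problem is therefore at most $4\varepsilon+\exp(-P^L/8)<0.1$. An algorithm meeting Definition 2 would succeed with probability at least $0.99\cdot2/3$. Its budget must consequently be at least $n_0P^L/4$. By (B4) and (B5),

$$\frac{n_0P^L}{4}\ge Q^{-C}\sqrt M\,\varepsilon^{-2}\ge\Gamma^{-C}\min\{\sqrt N,\varepsilon^{-\nu/(\nu+2)}\}\,\varepsilon^{-2}.$$

This proves the randomized bound. ∎
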